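\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\hU}{\widehat U}
\newcommand{\hth}{\widehat\theta}

\title{Large-Deviation Optimality of Prediction-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction-powered inference (PPI) combines a few labels with predictions made for many units. Lee and Kim (2026) proved that it reaches the semiparametric variance bound when the predictor is score-calibrated. The variance determines only the $\eps^2$ term of the exponential rate at which the probability of an error of size $\eps$ can decay. This paper finds the best possible rate itself, for general moment equations under simple random sampling without replacement. First, we bound from below the moment generating function of every design-unbiased score, at every sample size. PPI meets the bound exactly when its predictor is \emph{tilt-calibrated}. Unlike score calibration, this condition can be met by one imputed label in any parameter dimension. Next, under Cram\'er's condition, we give the optimal error exponent explicitly and show that tilt calibration is necessary and sufficient for PPI to attain it. Finally, we construct a learned, single-fit PPI estimator that needs no calibration assumption and is optimal through order $\eps^5$. It falls short of the oracle exponent by an explicit term of order $\eps^4$, which no estimator can avoid throughout the model. A label-free check of the sample removes this term.
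\end{abstract}

\noindent\textbf{MSC:} Primary 62G20, 60F10; secondary 62D05.\\
\textbf{Keywords:} prediction-powered inference; semi-supervised inference; Bahadur efficiency; higher-order efficiency.

\tableofcontents

\section{Introduction}

Prediction-powered inference (PPI) \cite{ppi} estimates a parameter when covariates are recorded on $N$ units and responses on only $n$ of them. It evaluates an estimating equation at predicted responses and uses the labeled units to remove the resulting bias. Its refinements include power tuning \cite{ppipp}, cross-fitting \cite{cross} and recalibration of the predictions \cite{ji,vdl}.

Lee and Kim \cite{leekim} asked whether the method is optimal. Their main result (Theorem~4.1 there, with the efficiency condition that follows it) says that PPI attains the semiparametric variance bound if the predicted score equals the conditional mean of the true score. They call this score calibration. The bound goes back to \cite{rrz,cht}. Estimators that reach it with a learned rule are given in \cite{zbc,kim,xu,ji}, and a design-based counterpart is given in \cite{an}. Zou et al.\ \cite{zou} point out that plug-in predictions seldom reach it.

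These optimality statements concern errors of order $N^{-1/2}$. For a fixed tolerance $\eps$, the error probability of a good estimator is exponentially small in $N$, and the variance bound describes only the leading term $\eps^2/(2\sigma^2)$ of the exponent. This leaves three questions open. What is the best exponent? Does score-calibrated PPI attain it? How much of it survives when the predictor must be learned?

We answer them in two parts.
\begin{itemize}
\item[] \textbf{I. Exact optimality for general moment equations.} We find the optimal exponent and the exact condition under which PPI attains it.
\item[] \textbf{II. Higher-order optimality with a learned rule.} We give one estimator that is optimal through order $\eps^5$ at every law in the model, and we compute the cost of learning.
\end{itemize}

In part \textbf{I}, the variance bound of \cite{leekim} is recovered as the quadratic term of the exponent, and score calibration as the limit of the new condition. Score calibration alone is generally not enough. For a mean, it gives the optimal exponent at all small tolerances only if the regression error is independent of the covariates. It can also yield as little as a fraction $n/N$ of the optimum.

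In part \textbf{II}, the regression function is an arbitrary measurable function of the covariates, and no sample splitting is used. The asymptotic results do require an exponential moment and two derivatives in the parameter, which is more than \cite{leekim} assumes. Some exponential moment is needed for the exponent to be positive.

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:fixed} gives the finite-sample bound, Section~\ref{sec:ld} the efficiency theory, and Section~\ref{sec:learn} the results for learned rules. Section~\ref{sec:ex} works out examples and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Background}\label{sec:back}

\subsection{Setup and notation}

The population $\mathcal F_N=\{(X_i,Y_i)\}_{i\le N}$ consists of independent draws from a law $P$ on $\R^d\times\mathcal Y$, where $\mathcal Y\subset\R$ is an interval. We see every $X_i$. We see $Y_i$ for $i$ in a set $S$ of size $n$, chosen by simple random sampling without replacement (SRSWOR). In limits, $f_N:=n/N\to f\in(0,1)$. Averages over all units and over $S$ are written $P_N$ and $P_n$.

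Let $U(\theta)=U(\theta;X,Y)\in\R^p$ be an estimating function and put $u(\theta)=\E U(\theta)$. The target $\theta_0=\theta(P)$ solves $u(\theta)=0$. The following assumptions are in force except in Section~\ref{sec:fixed}.

\paragraph{Assumption 1 (Smoothness).} The set $\Theta\subset\R^p$ is compact and convex, and $U$ is twice continuously differentiable in $\theta$. A measurable function $F(x,y)$ bounds the norms of $U$, $\partial U$ and $\partial^2U$ on $\Theta$.

\paragraph{Assumption 2 (Model).} The law $P$ belongs to the set $\cP$ of all laws such that
\begin{enumerate}
\item[(a)] $\E e^{s_0F}<\infty$ for some $s_0>0$ (Cram\'er's condition);
\item[(b)] $u$ has exactly one zero $\theta_0$ in $\Theta$, and it is interior;
\item[(c)] $I=-\partial u(\theta_0)$ and $\Var U(\theta_0)$ are nonsingular.
\end{enumerate}

An estimator sequence $T$, possibly randomized, is \emph{consistent} if it converges in probability to $\theta(P')$ under every $P'\in\cP$. We write $\KL$ for relative entropy and $\kl(a,b)$ for its Bernoulli case.

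\subsection{Prediction-powered inference}

For a rule $g(\theta,x)\in\R^p$ that predicts the score, the PPI score is
\begin{equation}\label{eq:score}
\hU_g(\theta)=P_N\,g(\theta)+P_n\{U(\theta)-g(\theta)\}.
\end{equation}
The original method takes $g(\theta,x)=U(\theta;x,m(x))$ for a label predictor $m$. The PPI estimator is a measurably chosen zero of $\hU_g$ in $\Theta$, or an arbitrary point if there is none. A statistic $\hU$ is \emph{design-unbiased at $\theta$} if $\E[\hU\mid\mathcal F_N]=P_NU(\theta)$. For a fixed $g$, the score \eqref{eq:score} has this property.

Put $\overline U(X)=\E[U(\theta_0)\mid X]$, $V(X)=\Var(U(\theta_0)\mid X)$ and
\[
\Omega=\Var\overline U(X)+f^{-1}\E V(X),\qquad \Sigma=I^{-1}\Omega I^{-\top}.
\]
Score calibration means $g(\theta_0,\cdot)=\overline U$. Under it, the conclusion of \cite{leekim} is the efficient expansion
\begin{equation}\label{eq:eff}
\hth-\theta_0=I^{-1}\big[P_N\overline U+P_n\{U(\theta_0)-\overline U\}\big]+o_p(N^{-1/2}),
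\qquad \sqrt N(\hth-\theta_0)\xrightarrow{d}\mathcal N(0,\Sigma).
\end{equation}

\paragraph{Error exponents.} We compare estimators through
\[
\cE(T;P,A)=-\limsup_{N\to\infty}N^{-1}\log\Pr_P(T\in A).
\]
Larger values are better. The main error sets are the half-spaces
\[
H_\eps=\{\theta:c^\top(\theta-\theta_0)\ge\eps\},
\]
where $c\ne0$ is a fixed contrast. We write $\sigma^2=c^\top\Sigma c$.

\section{Finite-sample theory: a fixed prediction rule}\label{sec:fixed}

The bound is built from two nested cumulant generating functions:
\begin{equation}\label{eq:Lambda}
\psi_x(t,s)=\log\E\big[e^{s^\top U(t)}\mid X=x\big],\qquad
\Lambda(t,\lambda)=\log\E\exp\{f\psi_X(t,\lambda/f)\}.
\end{equation}
When $\Lambda(t,\lambda)<\infty$, define the tilted law $Q=Q_{t,\lambda}$ by
\begin{equation}\label{eq:tilt}
\frac{dQ_X}{dP_X}=e^{f\psi_X(t,\lambda/f)-\Lambda(t,\lambda)},\qquad
\frac{dQ_{Y\mid X}}{dP_{Y\mid X}}=e^{\lambda^\top U(t)/f-\psi_X(t,\lambda/f)}.
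\end{equation}
Labels are tilted more strongly than covariates because fewer of them are seen. We call $g$ \emph{tilt-calibrated at $(t,\lambda)$} if
\begin{equation}\label{eq:cal}
\lambda^\top g(t,X)-f\psi_X(t,\lambda/f)\quad\text{is almost surely constant.}
\end{equation}

\begin{theorem}\label{thm:finite}
Let $0<n<N$ and take $f=n/N$. Let $P$ be any law and $U$ any measurable estimating function. Fix $(t,\lambda)$ with $\Lambda(t,\lambda)<\infty$. Then:

\noindent\textup{\textbf{(i) Lower bound.}} Every statistic $\hU$ that is design-unbiased at $t$ satisfies
\begin{equation}\label{eq:mgf}
\E\exp\{N\lambda^\top\hU\}\ \ge\ \exp\{N\Lambda(t,\lambda)\}.
\end{equation}

\noindent\textup{\textbf{(ii) Exact attainment.}} The PPI score $\hU_g(t)$ gives equality in \eqref{eq:mgf} if and only if \eqref{eq:cal} holds. In that case $N\{\lambda^\top\hU_g(t)-\Lambda(t,\lambda)\}$ is the log-likelihood ratio of the observed data under $Q_{t,\lambda}$ against $P$. Any other design-unbiased $\hU$ that gives equality satisfies $\lambda^\top\hU=\lambda^\top\hU_g(t)$ almost surely.

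\noindent\textup{\textbf{(iii) One imputed label suffices.}} If $U$ is continuous in $y$, there is a measurable $\mathcal Y$-valued predictor $m=m_{t,\lambda}$ such that $g(t,x)=U(t;x,m(x))$ satisfies \eqref{eq:cal}.
\end{theorem}

\paragraph{Comparison with score calibration.} Under Assumptions 1--2, $\Lambda(\theta_0,\lambda)=\frac12\lambda^\top\Omega\lambda+O(|\lambda|^3)$. The variance bound is therefore the quadratic term of \eqref{eq:mgf}, which can be read as an exponential-moment form of the Godambe--Joshi inequality \cite{gj}. Dividing \eqref{eq:cal} by $|\lambda|$ and letting $\lambda\to0$ in every direction gives score calibration, up to a constant that cancels in \eqref{eq:score}.

Score calibration imposes $p$ equations on the one number $m(x)$. For $U=(y-\theta_1,\,y^2-\theta_2)$ they have no solution unless $Y$ is a function of $X$. Condition \eqref{eq:cal} is a single equation for each $(t,\lambda)$, and the imputed label may vary with $(t,\lambda)$.

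\section{Large-deviation efficiency theory}\label{sec:ld}

Define
\begin{equation}\label{eq:K}
K(t)=K_P(t)=-\inf_{\lambda\in\R^p}\log\E\Big[\big(\E[e^{\lambda^\top U(t)/f}\mid X]\big)^f\Big]=-\inf_\lambda\Lambda(t,\lambda).
\end{equation}
Call $t$ \emph{regular} if there is $\lambda_t$, with $|\lambda_t|<fs_0/4$ for some $s_0$ as in Assumption~2, such that $Q_t:=Q_{t,\lambda_t}$ lies in $\cP$ and $\theta(Q_t)=t$. Then $\lambda_t$ is the unique minimizer in \eqref{eq:K}. All points near $\theta_0$ are regular. If $F$ has exponential moments of every order, the restriction on $|\lambda_t|$ is void. For small $\eps$, the function $K$ has a unique minimizer on $H_\eps\cap\Theta$, which we denote by $t_\eps$. These facts follow from Lemmas~\ref{lem:mom} and~\ref{lem:local}.

\begin{theorem}\label{thm:ld}
Under Assumptions 1--2 and SRSWOR, the following hold.

\noindent\textup{\textbf{(i) Efficiency bound.}} Let $t$ be regular, and let $T$ converge to $t$ in probability under $Q_t$, as every consistent estimator does. For every $r>0$,
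\[
\liminf_{N\to\infty}N^{-1}\log\Pr_P(|T-t|\le r)\ge-K(t).
\]

\noindent\textup{\textbf{(ii) Tilt calibration is sufficient.}} Let $A$ be a compact set of regular points. Suppose that \eqref{eq:cal} holds at $(t,\lambda_t)$ for all $t\in A$, outside a common null set. Then
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}N^{-1}\log\Pr_P(\hU_g\text{ has a zero in }A)\le-\min_AK.
\end{equation}

\noindent\textup{\textbf{(iii) Tilt calibration is necessary.}} Let $t$ be regular. Suppose that near $t$ the rule $g$ is continuously differentiable in $\theta$, with $g$ and $\partial g$ dominated by a $Q_t$-integrable function. If \eqref{eq:cal} fails at $(t,\lambda_t)$, there is $K'<K(t)$ such that for every $r>0$,
\[
\liminf_{N\to\infty}N^{-1}\log\Pr_P(\hU_g\text{ has a zero within }r\text{ of }t)\ge-K'.
\]

\noindent\textup{\textbf{(iv) Efficiency at both scales.}} We have $K(\theta_0+h)=\frac12h^\top\Sigma^{-1}h+O(|h|^3)$. On a small closed ball about $\theta_0$, put
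\[
g^*(t,x)=\int_0^1\nabla_s\psi_x(t,\tau\lambda_t/f)\,d\tau,
\]
and put $g^*=0$ elsewhere. The resulting PPI estimator $\hth^*$ satisfies \eqref{eq:eff}. For all small $\eps$ and every consistent $T$,
\[
\cE(T;P,H_\eps)\le K(t_\eps)=\cE(\hth^*;P,H_\eps).
\]
\end{theorem}

Part (ii) asks for no continuity of $g$ in $t$. It therefore covers the plug-in rules of Theorem~\ref{thm:finite}(iii).

\paragraph{Semi-supervised mean estimation.} Take $U=y-\theta$ and $m_0(x)=\E[Y\mid X=x]$. For $t\ne\theta_0$, the tilt-calibrated predictor is
\[
m_t(x)=\frac f{\lambda_t}\log\E\big[e^{\lambda_tY/f}\mid X=x\big].
\]
If $Y$ given $X=x$ is normal with variance $v(x)$, this equals $m_0(x)+\lambda_tv(x)/(2f)$. Thus a covariate helps even when it predicts only the spread of $Y$. For regular $t>\theta_0$ and $f=n/N$, Theorem~\ref{thm:finite} and Markov's inequality give the finite-sample bound
\[
\Pr\{P_Nm_t+P_n(Y-m_t)\ge t\}\le e^{-NK(t)}.
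\]

By Jensen's inequality, $\Lambda(t,\lambda)\ge\log\E e^{\lambda(Y-t)}$. So $K$ vanishes to the right of $\theta_0$ if the right tail of $Y$ has no exponential moment. If instead all exponential moments are finite, then every $t$ interior to both $\Theta$ and the convex hull of the support of $Y$ is regular.

\begin{corollary}\label{cor:mean}
For the mean, the score-calibrated predictor $m_0$ attains the exponent $K(t)$ at every $t$ near $\theta_0$ if and only if $Y-m_0(X)$ is independent of $X$.
\end{corollary}

\paragraph{Relation to previous work.} The change of measure in part (i) is Bahadur's \cite{bahadur}. For fully observed data, large deviations of estimators are studied in \cite{kk}, and those of moment-based estimators in \cite{otsu}. What is added here is the form \eqref{eq:K} of the bound under partial labeling, and the exact description of the prediction rules that attain it.

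\section{Asymptotic theory: a learned prediction rule}\label{sec:learn}

Like a score-calibrated rule, $g^*$ depends on $P$. For \eqref{eq:eff} this costs nothing, since a consistent cross-fitted estimate of $\overline U$ does as well. That argument fails for exponents, because the rare samples that cause a large error also mislead the learner.

\subsection{Single-fit prediction-powered inference with a histogram rule}

Fix nested finite Borel partitions $\Pi_N$ of $\R^d$ that together generate the Borel sets, with $|\Pi_N|\le N^{1/4}$. The output of a pretrained model may be one of the coordinates of $X$. Let cell $j$ contain $N_j$ units, of which $n_j$ are labeled. For $x$ in an occupied cell $j$, define
\begin{equation}\label{eq:ghat}
\widehat g(\theta,x)=\frac{\sum_{i\in S:\,X_i\in\text{cell }j}U(\theta;X_i,Y_i)}{\max(n_j,\ f_NN_j-n_j)}.
\end{equation}
This is the labeled cell mean, shrunk toward zero when the cell has less than half its share of labels. Let $\hU=\hU_{\widehat g}$, and let $\hth$ be the corresponding PPI estimator. With $a_j=n_j/N_j$ and $j(i)$ the cell of unit $i$, substitution in \eqref{eq:score} gives
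\begin{equation}\label{eq:weights}
\hU(\theta)=\frac1N\sum_{i\in S}w_i\,U(\theta;X_i,Y_i),\qquad w_i=\frac1{\max(a_{j(i)},\,f_N/2)}.
\end{equation}

An estimator can always be tuned to one law, so optimality must be judged at two. Let $Q=Q_{t_\eps}$, and define the \emph{mirror law} and its error set by
\[
\widetilde P_\eps=Q_{t_\eps,\,2\lambda_{t_\eps}},\qquad \widetilde H_\eps=\{\theta:c^\top(\theta-\theta_0)\le\eps\}.
\]
For small $\eps$, the mirror law lies in $\cP$ and is within $O(\eps)$ of $P$ in total variation. It satisfies $c^\top\{\theta(\widetilde P_\eps)-\theta_0\}=2\eps+o(\eps)$, so $\widetilde H_\eps$ is again an error of size about $\eps$. Finally, put
\begin{equation}\label{eq:q}
q_\eps=\frac{f(1-f)}2\Var_Q\big\{\KL(Q_{Y\mid X}\,\|\,P_{Y\mid X})\big\},\qquad
\kappa=\frac{1-f}{8f^3\sigma^8}\Var\big\{c^\top I^{-1}V(X)I^{-\top}c\big\}.
\end{equation}
In $q_\eps$, the relative entropy is that of the conditional laws and is a function of $X$.

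\begin{theorem}\label{thm:learn}
Under Assumption 1 and SRSWOR, the following hold for every $P\in\cP$ and $c\neq0$.

\noindent\textup{\textbf{(i) Semiparametric efficiency.}} The estimator $\hth$ satisfies \eqref{eq:eff}.

\noindent\textup{\textbf{(ii) Error exponent.}} As $\eps\to0$,
\[
\cE(\hth;P,H_\eps)=K(t_\eps)-q_\eps+O(\eps^6),\qquad q_\eps=\kappa\eps^4+O(\eps^5).
\]

\noindent\textup{\textbf{(iii) Optimality through fifth order.}} There are $C,\eps_0>0$ such that, for all $0<\eps<\eps_0$ and all consistent estimators $T$,
\[
\cE(T;P,H_\eps)+\cE(T;\widetilde P_\eps,\widetilde H_\eps)\ \le\
\cE(\hth;P,H_\eps)+\cE(\hth;\widetilde P_\eps,\widetilde H_\eps)+C\eps^6.
\]
The right side equals $K_P(t_\eps)+K_{\widetilde P_\eps}(t_\eps)-2\kappa\eps^4+O(\eps^5)$.
\end{theorem}

By (iii), whatever a competitor gains over $\hth$ at $P$, it loses at the mirror law, up to $O(\eps^6)$. Semiparametric efficiency corresponds to the same comparison with remainder $o(\eps^2)$. The competitor need not be regular or asymptotically linear, and it may be designed with knowledge of $P$, $c$ and $\eps$.

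The constant $\kappa$ is positive exactly when the conditional variance of the influence function is not constant. In that case no consistent estimator attains the bound of Theorem~\ref{thm:ld} at both laws. The cost of learning is thus governed by heteroscedasticity. It does not involve the dimension of $X$ or the smoothness of $\overline U$.

\paragraph{Relation to previous work.} Formula \eqref{eq:weights} is post-stratification \cite{holt} with capped weights. Results like part (i) are known for learned rules \cite{kim,xu,ji}. We include it to show that the conclusion of \cite{leekim} is kept, and the new statements are (ii) and (iii). In parametric models, it is known that Bahadur's bound generally cannot be attained everywhere in a curved family \cite{kk}, and that Efron's curvature \cite{efron} enters the exponent at fourth order \cite{fu}. Here $\kappa$ plays that role for a model with an unrestricted nuisance function. The proof uses the counting and two-point methods of \cite{chernoff,hoeffding}.

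\subsection{Single-fit prediction-powered inference with rejective labeling}

The loss $q_\eps$ comes from samples that put too few labels in noisy cells. Such samples can be recognized before any label is collected. Let
\begin{equation}\label{eq:B}
B_N=\Big\{\sum\nolimits_j|n_j-f_NN_j|\le N^{3/4}\Big\}.
\end{equation}
\emph{Rejective labeling} redraws the SRSWOR sample until $B_N$ occurs, in the manner of \cite{fuller,morgan}.

\begin{theorem}\label{thm:rej}
Under Assumption 1 and rejective labeling, the following hold for every $P\in\cP$.

\noindent\textup{\textbf{(i) The design is nearly unchanged.}} The first draw is accepted with probability at least $1-N^{-1/8}$, whatever the covariates. The estimator $\hth$ still satisfies \eqref{eq:eff}, and Theorem~\ref{thm:ld}(i) still holds.

\noindent\textup{\textbf{(ii) Exact attainment.}} The learned score $\hU$ satisfies \eqref{eq:upper} for every compact set $A$ of regular points. Moreover $\cE(\hth;P,H_\eps)=K(t_\eps)$ for all small $\eps$.
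\end{theorem}

The exponent in (ii) is due to the design. The same proof gives it for the labeled-only estimator, which in general does not satisfy \eqref{eq:eff}.

\section{Analytical examples}\label{sec:ex}

Both examples concern the mean, with $\Theta=[-1,1]$.

\subsection{Example 1: a rare noisy stratum}

Let $X\sim\mathrm{Bernoulli}(\pi)$, and let $Y$ be $X$ times an independent random sign. Then $m_0=0$, so score-calibrated PPI is the labeled sample mean. Fix $t\in(0,1)$. By Cram\'er's theorem its exponent at $t$ is at most $f\{\kl(t,\pi)+t\log2\}$, the cost of a labeled sample with a fraction $t$ of ones and the rest zeros. Since $\cosh(\lambda/f)^f\le e^\lambda$ for $\lambda\ge0$,
\[
K(t)=\sup_\lambda\big[\lambda t-\log\{1-\pi+\pi\cosh(\lambda/f)^f\}\big]\ge\kl(t,\pi)\qquad(\pi<t).
\]
As $\pi\to0$, the ratio of the two exponents is at most $f+o(1)$. So an estimator that is efficient in the sense of \eqref{eq:eff} can need nearly $1/f$ times as much data as tilt-calibrated PPI to reach the same small error probability.

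\subsection{Example 2: the cost of learning at large tolerances}

Let $X\sim\mathrm{Bernoulli}(1/2)$, with $Y=X$ under one law and $Y=-X$ under another. For both laws, $K(t)\to\log2$ as $t$ moves from the true mean to $0$. With probability $2^{-n}$ all labeled covariates vanish, and the two laws then produce the same data. Hence, for any $T$, the probabilities of $\{T\le0\}$ under the first law and $\{T\ge0\}$ under the second sum to at least $2^{-n}$. One of the two exponents is then at most $f\log2$. Under plain SRSWOR, the relative cost of learning therefore need not be small at large tolerances. Under rejective labeling it vanishes at every regular point.

\section{Conclusion}\label{sec:conc}

The variance bound and the score-calibration condition of \cite{leekim} are the leading terms of an exact theory. Tilt-calibrated PPI minimizes an exponential moment at every sample size and attains the optimal error exponent. A single learned estimator is optimal through fifth order under SRSWOR, and exactly optimal under rejective labeling.

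The results for learned rules let $N\to\infty$ with $P$ and $\eps$ fixed. They do not say how large $N$ must be, and a histogram rule may need very large samples when $d$ is large. We have not determined the best sixth-order term under plain SRSWOR.

\appendix

\section{Proofs of theoretical results}

\subsection{Preliminaries: notation, basic lemmas, and roadmap}

The positive constants $C$ and $c_0$ may change from line to line. They never depend on $N$, $x$ or $\eps$. Probabilities of events of the form ``has a zero'' are outer probabilities. Given $S$, the labeled and unlabeled units form two independent samples. We fix a regular conditional law of $Y$ given $X$ and put
\[
L(x)=1+\log\E[e^{s_0F}\mid X=x],\qquad\text{so that } L\ge1\text{ and }\E e^L=e\,\E e^{s_0F}.
\]
This subsection proves five lemmas. The next three subsections prove the results of Sections~\ref{sec:fixed}, \ref{sec:ld} and \ref{sec:learn} in turn.

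\begin{lemma}[Moment bounds]\label{lem:mom}
The following hold for $t\in\Theta$, with constants depending only on $p,f,s_0$ and a bound for $\E e^{s_0F}$. They remain true when $X$ is replaced by a function of $X$ in all conditioning.
\begin{enumerate}
\item[(a)] If $|s|\le s_0/2$, then $|\psi_x(t,s)|\le|s|L(x)/s_0$. Each partial derivative of $\psi_x$ of order $j\le3$, at most two of them in $t$, is bounded by $CL(x)^j$.
\item[(b)] On $|\lambda|\le fs_0/4$, the function $\Lambda$ is $C^2$ and the same derivatives of $\Lambda$ are bounded. With $Q=Q_{t,\lambda}$ and $U=U(t)$,
\[
\nabla_\lambda\Lambda=\E_QU,\quad \nabla_t\Lambda=(\E_Q\partial U)^\top\lambda,\quad
\nabla^2_\lambda\Lambda=\Var_Q\E_Q[U\mid X]+f^{-1}\E_Q\Var_Q(U\mid X).
\]
The law $Q$ is continuous in $(t,\lambda)$ in total variation, $\|Q-P\|_{\rm TV}\le C|\lambda|$, and $\E_Qe^{s_0F/2}\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
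Put $W=e^{L-1}$. Jensen's inequality gives $\E[e^{|s|F}\mid x]\le W^{|s|/s_0}$ and $\E[e^{s^\top U}\mid x]\ge1/\E[e^{|s|F}\mid x]$. This bounds $\psi$. Under the conditional law tilted by $e^{s^\top U}$, the mean of $e^{s_0F/2}$ is at most $W^{3/2}$. By Markov's inequality, the $j$th moment of $F$ under that law is at most $CL^j$. A derivative of $\psi$ of order $j$ is a polynomial in $s$ and in tilted moments of $U,\partial U,\partial^2U$, the latter of total degree at most $j$. This proves (a).

For (b), we have $|\psi_x(t,\lambda/f)|\le L(x)/4$. So we may differentiate under the expectation in \eqref{eq:Lambda}, which gives the bounds and formulas. Also
\[
dQ/dP\le Ce^{s_0F/4+L/4},\qquad |\log dQ/dP|\le C|\lambda|(F+L).
\]
Dominated convergence and H\"older's inequality give the last three claims.
\end{proof}

\begin{lemma}[Existence of a zero]\label{lem:zero}
Let $w$ be $C^1$ on a closed ball of radius $r$ about $t$, with $w(t)=0$ and $J=\partial w(t)$ nonsingular. Suppose $\|J^{-1}\partial w-\mathrm{Id}\|\le1/2$ on the ball. Then every continuous $\widetilde w$ with $|J^{-1}(\widetilde w-w)|\le r/2$ on the ball has a zero there.
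\end{lemma}

\begin{proof}
The map $\theta\mapsto\theta-J^{-1}\widetilde w(\theta)$ sends the ball into itself. Apply Brouwer's theorem.
\end{proof}

For $P\in\cP$, let $\cV$ be the set of laws $P'$ with $\|P'-P\|_{\rm TV}\le\eta$ and $\E_{P'}e^{s_0F/2}\le C$, where $C$ is the constant of Lemma~\ref{lem:mom}(b). It contains $Q_{t,\lambda}$ for all small $\lambda$. For laws in $\cV$ we use $s_0/2$ in place of $s_0$.

\begin{lemma}[Local structure of $K$]\label{lem:local}
The regular points form an open set, on which $\lambda_t$ is unique and $C^1$. If $\eta$ and $r$ are small, the following hold for all $P'\in\cV$. All objects are computed under $P'$, we write $t=\theta(P')+h$, and the constants do not depend on $P'$.
\begin{enumerate}
\item[(a)] $P'\in\cP$, and $|u(t)|\ge c_0|h|$ and $K(t)\ge c_0|h|^2$ on $\Theta$.
\item[(b)] If $|h|\le r$, then $t$ is regular and
\[
\lambda_t=\Omega^{-1}Ih+O(|h|^2),\quad \nabla K(t)=-\{\E_{Q_t}\partial U(t)\}^\top\lambda_t,\quad
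\nabla^2K(t)=\Sigma^{-1}+O(|h|)\succeq c_0\mathrm{Id}.
\]
Moreover $|\partial\lambda_t|\le C$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 -- Stability of the model.} Suppose $P^{(i)}\to P$ in total variation, with some exponential moment of $F$ bounded. Then the means of $U$, $\partial U$ and $UU^\top$ converge uniformly on $\Theta$. For large $i$, the mean score $u^{(i)}$ has a zero near $\theta_0$ by Lemma~\ref{lem:zero}. It is bi-Lipschitz on a fixed ball about $\theta_0$ and bounded away from zero outside that ball. Hence $P^{(i)}\in\cP$, the first bound in (a) holds, and $I^{-1}$ and $(\Var U)^{-1}$ stay bounded. These facts therefore hold uniformly on $\cV$ when $\eta$ is small.

The function $\Lambda(t,\cdot)$ is convex. At a regular point, its gradient at $\lambda_t$ is zero and its Hessian dominates $\Var_{Q_t}U(t)\succ0$. So $\lambda_t$ is its unique minimizer. The implicit function theorem, together with the preceding paragraph applied at $Q_t$, gives openness and smoothness.

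\textbf{Step 2 -- Expansions.} By Lemma~\ref{lem:mom}, $\Lambda(t,\lambda)\le\lambda^\top u(t)+C|\lambda|^2$ for small $\lambda$. Taking $\lambda$ to be a small negative multiple of $u(t)$ completes (a). Further,
\[
\nabla_\lambda\Lambda=-Ih+\Omega\lambda+O(|h|^2+|\lambda|^2),\qquad \nabla_\lambda^2\Lambda=\Omega+O(|h|+|\lambda|),
\]
and $\Omega\succeq\Var U\succeq c_0\mathrm{Id}$. Thus $\Lambda(t,\cdot)$ is strongly convex on a fixed ball, and for small $h$ it has a minimizer $\lambda_t$ there with the stated expansion. The tilted law is within $\eta+Cr$ of $P$, so it lies in $\cP$ by Step 1. Hence $t$ is regular.

Differentiating $K(t)=-\Lambda(t,\lambda_t)$ gives the gradient formula, together with
\[
\partial\lambda_t=-\Lambda_{\lambda\lambda}^{-1}\Lambda_{\lambda t},\qquad
\nabla^2K=-\Lambda_{tt}+\Lambda_{t\lambda}\Lambda_{\lambda\lambda}^{-1}\Lambda_{\lambda t}.
\]
Here $\Lambda_{tt}=O(|h|)$ because $\Lambda(\cdot,0)=0$, and $\Lambda_{\lambda t}=-I+O(|h|)$. Since $\Sigma^{-1}=I^\top\Omega^{-1}I$, part (b) follows.
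\end{proof}

Let $R=(R_1,R_0)$ consist of a law of $(X,Y)$ and a law of $X$. Under $\Pr_R$, labeled units are drawn from $R_1$ and unlabeled units from $R_0$. The two covariate laws need not agree. Put
\[
D(R\|P)=f\KL(R_1\|P)+(1-f)\KL(R_0\|P_X).
\]

\begin{lemma}[Change of measure]\label{lem:change}
Suppose $D(R\|P)<\infty$, and let $A_N$ be events of the observed data. If $\Pr_R(A_N)$ is bounded away from zero along a subsequence, then $\liminf N^{-1}\log\Pr_P(A_N)\ge-D(R\|P)$ along it.
\end{lemma}

\begin{proof}
Let $\ell_N=\log d\Pr_R/d\Pr_P$ and $D=D(R\|P)$. By the law of large numbers, $\ell_N/N\to D$ under $\Pr_R$. For every $\delta>0$,
\[
\Pr_P(A_N)\ge e^{-N(D+\delta)}\,\Pr_R\{A_N,\ \ell_N\le N(D+\delta)\}.\qedhere
\]
\end{proof}

\begin{lemma}[From exponential moments to zeros]\label{lem:cover}
Consider a score, a compact set $A$ and events $G_N$. Suppose that for each $t\in A$ there are real random variables $Z_N(t)$ and finite constants $J(t)$, $C_t$ such that:
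\begin{enumerate}
\item[(a)] $\limsup N^{-1}\log\E[e^{NZ_N(t)}\mathbf 1_{G_N}]\le-J(t)$;
\item[(b)] for small $\rho$ and large $N$, a zero of the score in $A$ within $\rho$ of $t$ forces $Z_N(t)\ge-C_t\rho\,P_N(F+L)$.
\end{enumerate}
Then $\limsup N^{-1}\log\Pr(G_N,\text{ the score has a zero in }A)\le-\inf_AJ$.
\end{lemma}

\begin{proof}
Since $F+L$ has an exponential moment, $\Pr\{P_N(F+L)>M\}\le e^{-N(c_0M-C)}$. By Markov's inequality, the probability of $G_N$ together with a zero in $A$ within $\rho$ of $t$ is at most
\[
e^{-N(c_0M-C)}+e^{-N\{J(t)-C_t\rho M-o(1)\}}.
\]
Choose $M$ large and then $\rho$ small, and cover $A$ by finitely many such balls.
\end{proof}

\subsection{Finite-sample theory}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\textbf{Step 1 -- The likelihood ratio.} Write $\varphi=f\psi_X(t,\lambda/f)$, which is finite almost surely. Write also $U=U(t)$, $\Lambda=\Lambda(t,\lambda)$ and $Q=Q_{t,\lambda}$. By \eqref{eq:tilt}, the observed-data log-likelihood ratio is
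\[
\sum_{i=1}^N\{\varphi(X_i)-\Lambda\}+\frac1f\sum_{i\in S}\{\lambda^\top U_i-\varphi(X_i)\}=N(Z-\Lambda),
\qquad Z=P_N\varphi+P_n(\lambda^\top U-\varphi).
\]

\textbf{Step 2 -- The bound.} We have $\E[Z\mid\mathcal F_N]=\lambda^\top P_NU$. So $\lambda^\top\hU-Z$ has conditional mean zero given $\mathcal F_N$, under $P$ and under the equivalent law $Q$. By conditional Jensen,
\[
\E_Pe^{N\lambda^\top\hU}=e^{N\Lambda}\,\E_Qe^{N(\lambda^\top\hU-Z)}\ge e^{N\Lambda},
\]
with equality exactly when $\lambda^\top\hU=Z$ almost surely.

For the PPI score, $\lambda^\top\hU_g(t)-Z=(P_N-P_n)(\lambda^\top g-\varphi)$. Given $S$, this is a combination of i.i.d.\ variables with nonzero coefficients that sum to zero. It vanishes almost surely exactly when those variables are degenerate. This proves (i) and (ii).

\textbf{Step 3 -- Existence.} The number $e^{\varphi(x)/f}$ is a mean of the values $e^{\lambda^\top U(t;x,y)/f}$. So the continuous function $y\mapsto\lambda^\top U(t;x,y)-\varphi(x)$ takes a nonpositive and a nonnegative value on the interval $\mathcal Y$, and it has a zero. Let $m(x)$ be the zero nearest to a fixed point of $\mathcal Y$, taking the smaller one in a tie. This choice is measurable, because the presence of a zero in a compact interval is decided by an infimum over a countable dense set.
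\end{proof}

\subsection{Large-deviation efficiency theory}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
For regular $t$, write $\varphi_t=f\psi_X(t,\lambda_t/f)$. By \eqref{eq:tilt},
\begin{equation}\label{eq:logs}
f\log\frac{dQ_t}{dP}=\lambda_t^\top U(t)-(1-f)\varphi_t+fK(t),\qquad
\log\frac{dQ_{t,X}}{dP_X}=\varphi_t+K(t).
\end{equation}

\textbf{Step 1 -- Part (i).} Take $R=(Q_t,Q_{t,X})$. Since $\E_{Q_t}U(t)=0$, \eqref{eq:logs} gives $D(R\|P)=K(t)$. Apply Lemma~\ref{lem:change}.

\textbf{Step 2 -- Part (ii).} Put $Z_N(t)=P_N\varphi_t+P_n\{\lambda_t^\top U(t)-\varphi_t\}$. Then
\[
\E e^{NZ_N(t)}=\Big(\E e^{\lambda_t^\top U(t)/f_N-(1/f_N-1)\varphi_t}\Big)^{n}\big(\E e^{\varphi_t}\big)^{N-n}.
\]
The second expectation equals $e^{-K(t)}$. The first tends to the same value by dominated convergence, with envelope $e^{s_0F/4+L/4}$. On $A$ we have $Z_N=\lambda_t^\top\hU_g(t)$, so $Z_N$ vanishes at each zero of the score in $A$. Near any regular point, $|\nabla Z_N|\le CP_N(F+L)$ by Lemmas~\ref{lem:mom} and~\ref{lem:local}. Lemma~\ref{lem:cover}, with $G_N$ the sure event, gives \eqref{eq:upper}.

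\textbf{Step 3 -- Part (iii).} Drop $t$ from the notation. For bounded functions $\xi_1(x,y)$ and $\xi_0(x)$ with $Q$-mean zero, put $R_1=(1+\tau\xi_1)Q$ and $R_0=(1+\tau\xi_0)Q_X$. Define the linear maps
\begin{align*}
\mathcal B(\xi)&=\E_Q[\xi_1\{U-(1-f)g\}]+(1-f)\E_Q[\xi_0g]\in\R^p,\\
\mathcal B_0(\xi)&=\E_Q[\xi_1\{\lambda^\top U-(1-f)\varphi\}]+(1-f)\E_Q[\xi_0\varphi]\in\R.
\end{align*}
By \eqref{eq:logs}, $D(R\|P)=K(t)+\tau\mathcal B_0(\xi)+O(\tau^2)$. Under $\Pr_R$, the score $\hU_g$ converges uniformly near $t$ to a $C^1$ function $w_\tau$. This function satisfies $w_\tau(t)=\tau\mathcal B(\xi)$ and $\partial w_\tau(t)=\E_Q\partial U+O(\tau)$.

Suppose $\mathcal B_0$ vanishes on the kernel of $\mathcal B$. Then $\mathcal B_0=\mu^\top\mathcal B$ for some $\mu\in\R^p$. Varying $\xi_0$ shows that $\varphi-\mu^\top g$ is constant. Varying $\xi_1$ then shows that $(\lambda-\mu)^\top U$ is constant, so $\mu=\lambda$. This is \eqref{eq:cal}, contrary to assumption.

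Hence some $\xi$ has $\mathcal B(\xi)=0$ and $\mathcal B_0(\xi)<0$. For small $\tau>0$ we get $K':=D(R\|P)<K(t)$, and $t$ is a nondegenerate zero of $w_\tau$. By Lemma~\ref{lem:zero}, the score has a zero within $r$ of $t$ with $\Pr_R$-probability tending to one. Apply Lemma~\ref{lem:change}.

\textbf{Step 4 -- Part (iv).} The expansion of $K$ follows from Lemma~\ref{lem:local}. On the ball, $\lambda_t^\top g^*=\varphi_t$ and $g^*(\theta_0,\cdot)=\overline U$. Also $g^*$ is $C^1$ in $t$ there, with $|g^*|\le CL$ and $|\partial g^*|\le CL^2$.

By continuity and compactness, the coordinates of $U(\theta)$ and $g^*(\theta)$ can be covered by finitely many brackets of any given $L_1$ size. The bracket endpoints have exponential moments. So Chernoff's bound makes $\Pr(\sup_\Theta|\hU_{g^*}-u|>\delta)$ exponentially small for each $\delta>0$. By Lemmas~\ref{lem:zero} and~\ref{lem:local}(a), for each $r>0$ the estimator is a zero within $r$ of $\theta_0$, except with exponentially small probability.

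The derivative $\partial\hU_{g^*}$ converges uniformly on the ball to $\partial u$, so a Taylor expansion gives \eqref{eq:eff}. Since $K(t_\eps)=O(\eps^2)$, the localization just proved and part (ii) give $\cE(\hth^*;P,H_\eps)\ge K(t_\eps)$ for small $\eps$.

For the reverse inequality, apply (i) at interior points $t$ of $H_\eps$ and let $t\to t_\eps$. This covers every consistent $T$. It also covers $\hth^*$, which converges to $t$ under $Q_t$ by the uniform law of large numbers and Lemma~\ref{lem:zero}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
The score has a single zero on the real line, and $|m_0|\le CL$ is $Q_t$-integrable. By Theorem~\ref{thm:ld}, the exponent is $K(t)$ at all $t$ near $\theta_0$ exactly when \eqref{eq:cal} holds at all those $t$. The values $\lambda_t$ fill an interval about zero. So the condition says that $\E[e^{s(Y-m_0(X))}\mid X]$ is constant for each small $s$. Using rational $s$ and uniqueness of moment generating functions, this is equivalent to independence.
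\end{proof}

\subsection{Asymptotic properties of the learned estimator}

For $s=\lambda/f$, the conditional relative entropy of $Q_{t,\lambda}$ with respect to $P$ is
\begin{equation}\label{eq:k}
k_x(t,\lambda)=s^\top\nabla_s\psi_x(t,s)-\psi_x(t,s)=\int_0^1\tau\,s^\top\nabla_s^2\psi_x(t,\tau s)\,s\,d\tau.
\end{equation}
Put $q(t,\lambda)=\frac12f(1-f)\Var_{Q_{t,\lambda}}k_X(t,\lambda)$. By Lemma~\ref{lem:mom}, $0\le k_x\le C|\lambda|^2L(x)^2$ and $q=O(|\lambda|^4)$.

Given the covariates, $n_j$ is hypergeometric with mean $f_NN_j$ and variance at most $N_j$. Therefore
\begin{equation}\label{eq:imb}
\E\Big[\sum\nolimits_j|n_j-f_NN_j|\ \Big|\ X_1,\dots,X_N\Big]\le\sqrt{|\Pi_N|N}\le N^{5/8}.
\end{equation}

\begin{lemma}[Exponential moments of the learned score]\label{lem:learn}
Under SRSWOR, the following hold for every $t\in\Theta$.
\begin{enumerate}
\item[(a)] For all laws in $\cV$ and $|\lambda|\le c_0$, with uniform constants,
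\[
\limsup N^{-1}\log\E e^{N\lambda^\top\hU(t)}\le\Lambda(t,\lambda)+q(t,\lambda)+C|\lambda|^6.
\]
\item[(b)] For $P\in\cP$ and $|\lambda|<fs_0/4$,
\[
\limsup N^{-1}\log\E\big[e^{N\lambda^\top\hU(t)}\mathbf 1_{B_N}\big]\le\Lambda(t,\lambda).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $f$ stands for $f_N$, and $\psi,L,k,\Lambda,q,Q$ are computed with $X$ replaced by its cell. As $N\to\infty$, these versions of $\Lambda$ and $q$ converge to the original ones. This follows from martingale convergence, with uniform integrability and continuity in $f$ supplied by Lemma~\ref{lem:mom}.

\textbf{Step 1 -- Conditioning on the cells.} For $a\in[0,1]$, put
\[
\beta_x(a)=a\,\psi_x\big(t,\lambda/\max(a,f/2)\big).
\]
Given $S$ and the cells of all units, the labeled pairs are independent. By \eqref{eq:weights}, the conditional mean of $e^{N\lambda^\top\hU(t)}$ is $\exp\sum_jN_j\beta_j(a_j)$.

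Write $z=|\lambda|L(x)$. Lemma~\ref{lem:mom} shows that $|\beta|\le z/s_0$ and that $\beta$ is $Cz$-Lipschitz on $[0,1]$. On $[f/2,1]$, differentiation and \eqref{eq:k} give
\begin{equation}\label{eq:beta}
|\beta'|+|\beta''|\le Cz^2,\qquad \beta'(f)=-k.
\end{equation}
Also $\E e^{\beta_X(f)}=e^\Lambda$.

\textbf{Step 2 -- Counting.} Given the cells, the probability of the counts $(n_j)$ is
\[
\frac{\prod_j\binom{N_j}{n_j}f^{n_j}(1-f)^{N_j-n_j}}{\binom Nnf^n(1-f)^{N-n}}\le(N+1)\exp\Big\{-\sum_jN_j\kl(a_j,f)\Big\}.
\]
There are at most $(N+1)^{|\Pi_N|}$ count vectors, and each satisfies $\sum_jN_j(a_j-f)=0$. Put $\gamma=\E_Qk=O(|\lambda|^2)$ and
\[
\Delta(x)=\max_{0\le a\le1}\big\{\beta_x(a)-\beta_x(f)+\gamma(a-f)-\kl(a,f)\big\}.
\]
Summing over the counts and then averaging over the independent cell memberships gives
\begin{equation}\label{eq:count}
\E e^{N\lambda^\top\hU(t)}\le(N+1)^{|\Pi_N|+1}\big(\E e^{\beta_X(f)+\Delta(X)}\big)^N=e^{o(N)}\big(e^\Lambda\,\E_Qe^{\Delta}\big)^N.
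\end{equation}

\textbf{Step 3 -- The maximum.} Clearly $0\le\Delta\le Cz$. Let $b=a-f$ at a maximizer. Since $\kl(a,f)\ge2b^2$, we have $|b|\le Cz$.

If $z$ is below a small constant $z_0$, it follows that $a\in[f/2,(1+f)/2]$. Then \eqref{eq:beta} improves the bound to $|b|\le Cz^2$. Taylor's formula gives
\[
\Delta=(\gamma-k)b-\frac{b^2}{2f(1-f)}+O(z^2b^2+|b|^3)\le\frac{f(1-f)}2(k-\gamma)^2+Cz^6.
\]
If $z>z_0$, the final bound still holds, because $\Delta\le Cz\le Cz^6/z_0^5$.

For small $\lambda$ we have $\Delta\le L/4$ and $dQ_X/dP_X\le Ce^{L/4}$. Using $e^\Delta\le1+\Delta+\Delta^2e^\Delta$ and $\E e^L\le C$, we obtain $\log\E_Qe^\Delta\le q+C|\lambda|^6$. With \eqref{eq:count}, this proves (a).

\textbf{Step 4 -- Balanced samples.} Fix $M$. Use the Lipschitz bound in cells with $L\le M$, and use $|\beta|\le L/4$ in the others. On $B_N$ this gives
\[
\sum_jN_j\beta_j(a_j)\le CMN^{3/4}+N\,P_N\big[\beta_X(f)\mathbf 1\{L\le M\}+\tfrac14L\,\mathbf 1\{L>M\}\big].
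\]
The expectation in (b) is thus at most $e^{o(N)}(e^\Lambda+e^{-3M/4}\E e^L)^N$. Let $N\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
\textbf{Step 1 -- Localization.} The bound in Lemma~\ref{lem:learn}(a) is at most $\lambda^\top u(t)+C|\lambda|^2$. So $\hU(t)$ concentrates exponentially about $u(t)$ at each $t$. By \eqref{eq:weights}, $\hU$ is Lipschitz with constant $2P_nF$, and a finite net makes the concentration uniform on $\Theta$. By Lemmas~\ref{lem:zero} and~\ref{lem:local}(a), for each small $r$ there is $c_r>0$ such that, for all $P'\in\cV$,
\begin{equation}\label{eq:loc}
\limsup N^{-1}\log\Pr_{P'}\{\hth\text{ is not a zero of }\hU\text{ within }r\text{ of }\theta(P')\}\le-c_r.
\end{equation}

\textbf{Step 2 -- Linear expansion.} The weights are bounded, and $\sum_{i\in S}|w_i-1/f_N|\le C\sum_j|n_j-f_NN_j|$. So \eqref{eq:imb} gives $\E P_n(w-1/f_N)^4\to0$. Let $U=U(\theta_0)$, and let $\overline U_N(X)$ be its conditional mean given the cell of $X$. Then
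\[
\hU(\theta_0)-P_N\overline U_N-P_n(U-\overline U_N)
=f_NP_n\big[(w-1/f_N)(U-\overline U_N)\big]-P_N\big[(1-2a/f_N)_+\overline U_N\big],
\]
where $a$ is the labeled share in the cell of the unit.

Given $S$ and the cells, the summands of the first term on the right are independent and centered. Its second moment is therefore $o(1/N)$, by Cauchy--Schwarz.

For the second term, Chebyshev's inequality gives $\E[N_j\mathbf 1\{a_j<f_N/2\}]\le C$. Hence $\E P_N\mathbf 1\{a<f_N/2\}\le CN^{-3/4}$. By H\"older's inequality with exponents $4/3$ and $4$, this term is $O(N^{-9/16})$ in $L_1$.

Finally, $\overline U_N\to\overline U$ in $L_2$, so $(P_N-P_n)(\overline U_N-\overline U)=o_p(N^{-1/2})$. Also $\sup_\Theta|\partial\hU-P_n\partial U|\le P_n(|w-1/f_N|F)\to0$ in probability. With \eqref{eq:loc}, a Taylor expansion proves (i). In particular $\hth$ is consistent.

\textbf{Step 3 -- The two laws.} Write $t=t_\eps$, $\lambda=\lambda_t$, $Q=Q_t$ and, from now on, $U=U(t)$. By Lemma~\ref{lem:local}, the point $t$ lies on the boundary of $H_\eps$, and $\nabla K(t)=\mu c$ for some $\mu>0$. Consequently
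\begin{equation}\label{eq:lam}
t-\theta_0=\eps\Sigma c/\sigma^2+O(\eps^2),\qquad \lambda=\eps I^{-\top}c/\sigma^2+O(\eps^2).
\end{equation}
Put $(P_-,H_-)=(P,H_\eps)$ and $(P_+,H_+)=(\widetilde P_\eps,\widetilde H_\eps)$. Both laws lie in $\cV$ for small $\eps$. Since $\E_{P_+}U=\nabla_\lambda\Lambda(t,2\lambda)=\Omega\lambda+O(\eps^2)$, we have $\theta(P_+)-t=t-\theta_0+o(\eps)$.

By \eqref{eq:tilt}, tilts at a fixed $t$ compose by adding their multipliers. So $t$ is regular for $P_\pm$, with multiplier $\mp\lambda$ and tilted law $Q$. Write $K_\pm=K_{P_\pm}(t)$. Lemma~\ref{lem:local} gives $\nabla K_{P_\pm}(t)=\mp\mu c$. By strong convexity,
\begin{equation}\label{eq:convex}
K_{P_\pm}(t')\ge K_\pm+c_0|t'-t|^2\qquad\text{for }t'\in H_\pm\text{ within }r\text{ of }\theta(P_\pm).
\end{equation}

Let $\chi_\pm=\log\E_Q[e^{\pm\lambda^\top U/f}\mid X]$. Then
\begin{equation}\label{eq:pm}
f\log\frac{dP_\pm}{dQ}=\pm\lambda^\top U-f(1-f)\chi_\pm-fK_\pm,\qquad
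\log\frac{dP_{\pm,X}}{dQ_X}=f\chi_\pm-K_\pm.
\end{equation}
The conditional relative entropy of $Q$ with respect to $P_\pm$ is
\[
k_\pm=\chi_\pm\mp\E_Q[\lambda^\top U\mid X]/f.
\]
Put $q_\pm=\frac12f(1-f)\Var_Qk_\pm$, so that $q_-=q_\eps$. We have $\chi_\pm=\psi_X(t,(1\pm1)\lambda/f)-\psi_X(t,\lambda/f)$. Taylor's formula and Lemma~\ref{lem:mom} therefore give
\begin{equation}\label{eq:even}
k_\pm=\frac{\lambda^\top V(X)\lambda}{2f^2}+O(\eps^3L^3).
\end{equation}
The leading term is the same for both signs. With \eqref{eq:lam} and $|\log dQ_X/dP_X|\le C\eps L$, it follows that $q_\pm=\kappa\eps^4+O(\eps^5)$.

\textbf{Step 4 -- The exponents of $\hth$.} Work under $P_\pm$, on the part of $H_\pm$ within $r$ of $\theta(P_\pm)$. Apply Lemma~\ref{lem:cover} with $Z_N(t')=\lambda_{t'}^\top\hU(t')$. Its condition (b) holds because $\hU$ is $2P_nF$-Lipschitz. By Lemma~\ref{lem:learn}(a), condition (a) holds with
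\[
J(t')=K_{P_\pm}(t')-q(t',\lambda_{t'})-C|\lambda_{t'}|^6.
\]
By \eqref{eq:k} and Lemma~\ref{lem:mom}, the total derivative of $k_x(t',\lambda_{t'})$ in $t'$ is $O(|\lambda_{t'}|L^3)$. That of the log-density of the tilted covariate law is $O(L)$. So the gradient of $t'\mapsto q(t',\lambda_{t'})$ is $O(|\lambda_{t'}|^3)$.

Put $\delta=|t'-t|\le2r$, so that $|\lambda_{t'}|\le C(\eps+\delta)$. By \eqref{eq:convex},
\[
J(t')\ge K_\pm-q_\pm+c_0\delta^2-C(\eps+\delta)^3\delta-C(\eps+\delta)^6\ge K_\pm-q_\pm-C\eps^6,
\]
provided $r$ is a small constant. For small $\eps$ we have $K_\pm<c_r$. Together with \eqref{eq:loc}, this gives
\begin{equation}\label{eq:ach}
\cE(\hth;P_\pm,H_\pm)\ge K_\pm-q_\pm-C\eps^6.
\end{equation}

\textbf{Step 5 -- Data that both laws can produce.} We construct a pair $R$ that is closer to both $P_+$ and $P_-$ than $Q$ is, by moving labels away from noisy covariate values. In this step all expectations are under $Q$. Put
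\[
\xi=\min(k_-,\tfrac14)-\E\min(k_-,\tfrac14),\qquad
\zeta=\operatorname{sign}(\lambda^\top U)-\E\operatorname{sign}(\lambda^\top U),\qquad \overline\zeta=\E[\zeta\mid X].
\]
By \eqref{eq:even} and the inequality $0\le k_--\min(k_-,\frac14)\le4k_-^2$,
\begin{equation}\label{eq:xi}
\Var(\xi-k_\pm)=O(\eps^6),\qquad \E|\xi|^3=O(\eps^6).
\end{equation}
Since $\E U=0$, we have $\E[\zeta\lambda^\top U]=\E|\lambda^\top U|$. This is at least $c_0\eps$, by \eqref{eq:lam} and Assumption~2(c), because $Q\to P$ and $t\to\theta_0$.

For $\rho\in[-q_+,q_-]$, put $\tau=\rho/\E|\lambda^\top U|=O(\eps^3)$ and
\[
R_1=\{1-(1-f)\xi+\tau\zeta\}\,Q,\qquad R_0=\{1+f\xi+\tau\overline\zeta\}\,Q_X.
\]
For small $\eps$ these are probability laws, with densities in $[1/2,3/2]$. Expand their relative entropies to second order. The cross terms in $\xi$ and $\zeta$ cancel between the two samples, so \eqref{eq:xi} gives
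\[
D(R\|Q)=\tfrac12f(1-f)\E\xi^2+O(\eps^6).
\]
The covariate laws of $R_0$ and $R_1$ differ by $\xi\,Q_X$. Also $\E_{R_1}\lambda^\top U=\rho-(1-f)\E[\xi\lambda^\top U]$. By \eqref{eq:pm},
\begin{align*}
D(R\|P_\pm)&=D(R\|Q)+K_\pm\mp\E_{R_1}\lambda^\top U-f(1-f)\E[\xi\chi_\pm]\\
&=K_\pm\mp\rho+f(1-f)\big\{\tfrac12\E\xi^2-\E[\xi k_\pm]\big\}+O(\eps^6)\\
&=K_\pm-q_\pm\mp\rho+O(\eps^6).
\end{align*}
The last line completes the square and uses \eqref{eq:xi}.

\textbf{Step 6 -- Assemble.} Let $T$ be consistent, and put $e_\pm=\cE(T;P_\pm,H_\pm)$. The sets $H_+$ and $H_-$ cover $\R^p$. So one of them contains $T$ with $\Pr_R$-probability at least $1/2$ for infinitely many $N$. By Lemma~\ref{lem:change}, each $\rho\in[-q_+,q_-]$ satisfies at least one of
\[
e_-\le K_--q_-+\rho+C\eps^6,\qquad e_+\le K_+-q_+-\rho+C\eps^6.
\]
Theorem~\ref{thm:ld}(i), applied at interior points of $H_\pm$ that tend to $t$, gives $e_\pm\le K_\pm$. Hence the first inequality holds at $\rho=q_-$, and the second holds at $\rho=-q_+$. Each defines a closed set of values of $\rho$. By connectedness, some $\rho$ satisfies both. Adding them,
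\begin{equation}\label{eq:sum}
e_-+e_+\le K_-+K_+-q_--q_++C\eps^6,
\end{equation}
with $C$ independent of $T$.

Now \eqref{eq:ach} and \eqref{eq:sum} give the inequality in (iii). Taking $T=\hth$ in \eqref{eq:sum} shows that \eqref{eq:ach} is an equality up to $O(\eps^6)$ for both signs. With $q_\pm=\kappa\eps^4+O(\eps^5)$, this proves (ii) and the last claim of (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rej}]
The acceptance probability follows from \eqref{eq:imb} and Markov's inequality. Write $\Pr^{\rm rej}$ for probabilities under rejective labeling. Under every law, the two designs are within $N^{-1/8}$ in total variation, so \eqref{eq:eff} carries over. For large $N$ and every event $G$,
\begin{equation}\label{eq:rej}
\Pr(G\cap B_N)\le\Pr^{\rm rej}(G)\le2\Pr(G\cap B_N).
\end{equation}
If $T\to t$ under $Q_t$ with rejective labeling, then $\Pr_{Q_t}(|T-t|\le r,\ B_N)\to1$. Lemma~\ref{lem:change} and the left inequality in \eqref{eq:rej} complete (i).

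For (ii), apply Lemma~\ref{lem:cover} with $G_N=B_N$ and $Z_N(t)=\lambda_t^\top\hU(t)$. By Lemma~\ref{lem:learn}(b), we may take $J=K$. The right inequality in \eqref{eq:rej} then gives \eqref{eq:upper}, and it also preserves \eqref{eq:loc}. Hence $\cE(\hth;P,H_\eps)\ge K(t_\eps)$ for small $\eps$. Part (i) gives the reverse inequality.
\end{proof}

\section{Algorithm}

\paragraph{Single-fit PPI for a general moment equation.}
\begin{enumerate}
\item Assign the $N$ covariates to the cells of $\Pi_N$, and draw $S$ by SRSWOR.
\item If the labels have not yet been collected, redraw $S$ until \eqref{eq:B} holds. Theorem~\ref{thm:rej} applies with this step, and Theorem~\ref{thm:learn} applies without it.
\item Give each labeled unit in cell $j$ the weight $w_i=\min(N_j/n_j,\,2N/n)$.
\item Return a solution of $\sum_{i\in S}w_iU(\theta;X_i,Y_i)=0$.
\end{enumerate}

\begin{thebibliography}{99}\small
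\bibitem{an} An, Z., Dagdoug, M., Haziza, D. and Till\'e, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.
\bibitem{ppi} Angelopoulos, A.~N., Bates, S., Fannjiang, C., Jordan, M.~I. and Zrnic, T. (2023). Prediction-powered inference. \emph{Science} \textbf{382} 669--674.
\bibitem{ppipp} Angelopoulos, A.~N., Duchi, J.~C. and Zrnic, T. (2023). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
\bibitem{bahadur} Bahadur, R.~R. (1960). On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a} \textbf{22} 229--252.
\bibitem{cht} Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. \emph{Ann. Statist.} \textbf{36} 808--843.
\bibitem{chernoff} Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} \textbf{23} 493--507.
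\bibitem{efron} Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.} \textbf{3} 1189--1242.
\bibitem{fu} Fu, J.~C. (1982). Large sample point estimation: A large deviation theory approach. \emph{Ann. Statist.} \textbf{10} 762--771.
\bibitem{fuller} Fuller, W.~A. (2009). Some design properties of a rejective sampling procedure. \emph{Biometrika} \textbf{96} 933--944.
\bibitem{gj} Godambe, V.~P. and Joshi, V.~M. (1965). Admissibility and Bayes estimation in sampling finite populations. I. \emph{Ann. Math. Statist.} \textbf{36} 1707--1722.
\bibitem{hoeffding} Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} \textbf{36} 369--401.
\bibitem{holt} Holt, D. and Smith, T.~M.~F. (1979). Post stratification. \emph{J. Roy. Statist. Soc. Ser. A} \textbf{142} 33--46.
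\bibitem{ji} Ji, W., Lei, L. and Zrnic, T. (2025). Predictions as surrogates: Revisiting surrogate outcomes in the age of AI. arXiv:2501.09731.
\bibitem{kk} Kester, A.~D.~M. and Kallenberg, W.~C.~M. (1986). Large deviations of estimators. \emph{Ann. Statist.} \textbf{14} 648--664.
\bibitem{kim} Kim, I., Wasserman, L., Balakrishnan, S. and Neykov, M. (2024). Semi-supervised U-statistics. arXiv:2402.18921.
\bibitem{leekim} Lee, S.~Y. and Kim, J.~K. (2026). Statistical optimality of prediction-powered inference. arXiv:2606.08730.
\bibitem{morgan} Morgan, K.~L. and Rubin, D.~B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} \textbf{40} 1263--1282.
\bibitem{otsu} Otsu, T. (2011). Large deviations of generalized method of moments and empirical likelihood estimators. \emph{Econom. J.} \textbf{14} 321--329.
\bibitem{rrz} Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} \textbf{89} 846--866.
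\bibitem{vdl} van der Laan, L. and van der Laan, M. (2026). Calibeating prediction-powered inference. arXiv:2604.21260.
\bibitem{xu} Xu, Z., Witten, D. and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.
\bibitem{zbc} Zhang, A., Brown, L.~D. and Cai, T.~T. (2019). Semi-supervised inference: General theory and estimation of means. \emph{Ann. Statist.} \textbf{47} 2538--2566.
\bibitem{zou} Zou, R., Witten, D. and Williamson, B. (2026). Generalized prediction-powered inference, with application to binary classifier evaluation. arXiv:2602.10332.
\bibitem{cross} Zrnic, T. and Cand\`es, E.~J. (2024). Cross-prediction-powered inference. \emph{Proc. Natl. Acad. Sci. USA} \textbf{121} e2322083121.
\end{thebibliography}

\end{document}
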